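# An Elementary Perspective on the Convergence of Differential Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Differential Distributional (D2) algorithms of Rojas and Lee learn quantiles of the long-run per-step reward distribution of an average-reward MDP. Their convergence analysis rests on differential inclusions and a non-smooth Lyapunov function. In this work, we prove the quantile convergence theorem, under its original hypotheses, from one supermartingale estimate and a last-exit argument. The proof allows Markovian rewards, atoms, non-unique quantiles, and non-monotone step sizes of order $o(1/\log t)$. We also show that the accompanying claims about the average-reward and value function estimates are false as stated, and we prove corrected versions.

## 1 Introduction

Rojas and Lee (2025) introduced the D2 algorithms for distributional reinforcement learning (RL) in the *average-reward* setting. These algorithms return estimates of the quantiles of the limiting per-step reward distribution. The main theorem of that work (Theorem B.1.12, *Convergence of the Per-Step Reward Quantile Estimates*) says that these estimates converge almost surely. Its proof uses four lemmas to check the hypotheses of a general theorem on stochastic approximation with differential inclusions.

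In this work, we ask two questions: *why do the quantile estimates converge?* and *what follows for the other estimates?*

The first has a short answer. While an estimate lies above a fixed level $x$, it is pushed down at least as often as the reward is at most $x$. This comparison removes the estimate from the indicator in its own update, so the discontinuity of the update plays no role. The complete proof consists of Lemma 4.1 and Theorem 4.2. It relies only on the maximal inequality for nonnegative supermartingales and the Borel–Cantelli lemma.

As for the second, Rojas and Lee also assert that the mean of the quantile estimates converges to the average-reward (their Theorem 4.3) and that the value function estimates converge (their Theorems B.2.6 and B.2.13). We cannot prove these at their stated strength, because they fail in a one-state MDP. We show instead that the first holds up to an error of order $1/m$, where $m$ is the number of quantiles, and that the others hold up to additive constants under standard step size conditions.

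## 2 Related Work

The quantile recursion goes back to Robbins and Monro (1951). Rojas and Lee (2025) follow the analysis of Rowland et al. (2024), which builds on Benaïm, Hofbauer, and Sorin (2005). For Markovian data, Fort et al. (2016) treat quantile estimation within a general theory of discontinuous updates. Cheng and Zhang (2026) analyze quantile TD-learning through a Poisson equation and the theory of Benaïm, Hofbauer, and Sorin, assuming reward densities and polynomial step sizes. Cheng et al. (2026) use monotonicity of the CDF to control the global drift of synchronous quantile TD-learning.

The ingredients of our proof are classical. Pathwise arguments for scalar recursions appear in Blum (1954) and Derman and Sacks (1959). Exponential martingales are the usual route to $o(1/\log t)$ step sizes (Benaïm 1999), and splitting a dependent sum into residue classes appears in Hoeffding (1963). Our contribution is to apply these tools at a fixed level $x$, where no limiting dynamics, Poisson equation, or mixing rate is needed.

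Our treatment of the value estimates adapts the asynchronous ODE method (Borkar 1998; Borkar and Meyn 2000; Yu, Wan, and Sutton 2024). Working modulo constants is also established practice. Chen and Nanda (2025) do so for Q-learning with a seminorm contraction, and Kaya et al. (2026) observe that an incorrect average-reward only translates a distributional Bellman update.

## 3 Preliminaries

### 3.1 Average-Reward Reinforcement Learning

Consider an MDP with finite state, action, and reward sets $\mathcal S,\mathcal A,\mathcal R$ and transition function $p(s',r\mid s,a)$. Let $\mathcal F_t$ denote the history up to and including $(R_t,S_t)$. For a stationary policy $\pi$, let $\mathbb P_s$ denote the law of the trajectory started at $s$. As in Rojas and Lee's theorem, we assume that the per-step reward has a limiting distribution that does not depend on the initial state.

**Assumption 3.1 (Limiting Reward Distribution).** There is a CDF $F$ such that $\mathbb P_s(R_k\le x)\to F(x)$ as $k\to\infty$, for all $s\in\mathcal S$ and $x\in\mathbb R$.

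The mean of $F$ is the average-reward, $\bar r_\pi$. For control, let $\bar r^*$ denote the optimal average-reward, and let
$$TQ(s,a)\doteq\sum_{s',r}p(s',r\mid s,a)\big(r+\max_{a'}Q(s',a')\big).$$
The Bellman optimality equation is $Tq^*=q^*+\bar r^*$. We write $\|\cdot\|$ for the maximum norm and $\operatorname{sp}(x)\doteq\max x-\min x$ for the span.

### 3.2 Quantile Regression

For $\tau\in(0,1)$, the $\tau$-quantiles of $F$ form the interval $[\theta^-_\tau,\theta^+_\tau]$, where
$$\theta^-_\tau\doteq\inf\{x:F(x)\ge\tau\},\qquad \theta^+_\tau\doteq\sup\{x:F(x)\le\tau\}.$$
They are estimated, from an arbitrary $\theta_0$, by
$$\theta_{t+1}=\theta_t+\alpha_t\big(\tau-\mathbf 1\{R_{t+1}<\theta_t\}\big).\tag{1}$$

**Assumption 3.2 (Quantile Step Sizes).** The numbers $\alpha_t>0$ satisfy $\sum_t\alpha_t=\infty$ and $\alpha_t=o(1/\log t)$.

### 3.3 The D2 Algorithms

The D2 algorithms run (1) at the levels $\tau_i=\frac{2i-1}{2m}$, $i=1,\dots,m$, and average the resulting estimates to obtain $\bar R_t\doteq\frac1m\sum_i\theta_{i,t}$. D2 Q-learning also updates the visited entry $j=(S_t,A_t)$ of a table:
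$$Q_{t+1}(j)=Q_t(j)+\beta_{\nu(t,j)}\big(R_{t+1}-\bar R_{t+1}+\max_aQ_t(S_{t+1},a)-Q_t(j)\big).\tag{2}$$
Here, $\beta_n$ is the value step size and $\nu(t,j)$ counts the visits to $j$ at times $0,\dots,t$. Nothing below changes if $\bar R_t$ replaces $\bar R_{t+1}$. D2 TD-learning is the one-action case of (2), obtained by absorbing $\pi$ into $p$. In that case, $Q_t=V_t$, $q^*=v_\pi$, and $\bar r^*=\bar r_\pi$.

## 4 Convergence of Differential Distributional RL

In this section, we prove the quantile convergence theorem and then turn to the other two estimates.

### 4.1 The Per-Step Reward Quantile Estimates

We first show that, late in learning, bounded noise makes almost no progress against a constant drift. The noise only needs to have mean zero given the history $k$ steps earlier.

**Lemma 4.1.** *Let Assumption 3.2 hold, and fix $k\ge1$ and $\delta\in(0,1]$. For $t\ge k$, let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid\mathcal F_{t+1-k}]=0$. Then, almost surely,*
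$$W_n\doteq\sup_{N\ge n}\ \sum_{t=n}^{N-1}\alpha_t(\xi_t-\delta)\longrightarrow0\quad\text{as }n\to\infty.$$

*Proof.* The quantity $W_n$ is nonnegative, and is at most the sum of the $k$ suprema obtained by restricting $t$ to one residue class modulo $k$. It therefore suffices to treat one such supremum, $W'_n$. Along a residue class, the $\xi_t$ are martingale differences.

Fix $\varepsilon>0$ and let $\lambda=(2/\varepsilon)\log n$. If $n$ is large, then $\lambda\alpha_t\le(2/\varepsilon)\alpha_t\log t\le\delta$ for all $t\ge n$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{\lambda\alpha_t\xi_t}\mid\mathcal F_{t+1-k}\big]\le1+(\lambda\alpha_t)^2\le e^{\lambda\alpha_t\delta}.$$
Hence, the partial products of $e^{\lambda\alpha_t(\xi_t-\delta)}$, over $t\ge n$ in the class, form a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, such a process ever exceeds $c$ with probability at most $1/c$. Thus,
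$$\mathbb P(W'_n>\varepsilon)\le e^{-\lambda\varepsilon}=n^{-2}.$$
Since $\varepsilon$ was arbitrary, the Borel–Cantelli lemma gives $W'_n\to0$ almost surely. ∎

We can now prove Theorem B.1.12 of Rojas and Lee (2025).

**Theorem 4.2 (Convergence of the Quantile Estimates).** *Under Assumptions 3.1 and 3.2, for every $\tau\in(0,1)$, the iterates (1) converge almost surely to the set of $\tau$-quantiles of $F$:*
$$\theta_\tau^-\le\liminf_{t\to\infty}\theta_t\le\limsup_{t\to\infty}\theta_t\le\theta_\tau^+.$$

*Proof.* Fix a rational $x>\theta_\tau^+$, so that $\delta\doteq(F(x)-\tau)/3>0$. Since $\mathcal S$ is finite, there is a $k$ with $\mathbb P_s(R_k\le x)>\tau+2\delta$ for all $s$. For $t\ge k$, let
$$p_t\doteq\mathbb P(R_{t+1}\le x\mid\mathcal F_{t+1-k}),\qquad \xi_t\doteq p_t-\mathbf 1\{R_{t+1}\le x\}.$$
By the Markov property, $p_t>\tau+2\delta$. By Lemma 4.1, we may fix a sample path on which $W_n\to0$.

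Whenever $\theta_t>x$, we have
$$\theta_{t+1}-\theta_t\le\alpha_t\big(\tau-\mathbf 1\{R_{t+1}\le x\}\big)\le\alpha_t(\xi_t-2\delta).$$
Consequently, if $k\le n\le N$ and $\theta_t>x$ for all $n\le t<N$, then
$$\theta_N\le\theta_n+W_n-\delta\sum_{t=n}^{N-1}\alpha_t.\tag{3}$$

Because $\sum_t\alpha_t=\infty$, (3) shows that $\theta_t\le x$ infinitely often. For large $N$, let $n-1$ be the last time before $N$ at which this happens. Then $\theta_n\le x+\alpha_{n-1}$, so (3) gives
$$\theta_N\le x+\alpha_{n-1}+W_n.$$
Since $n\to\infty$ with $N$, we obtain $\limsup_N\theta_N\le x$. Letting $x\downarrow\theta_\tau^+$ proves the upper bound.

For a rational $x<\theta_\tau^-$, take $\delta=(\tau-F(x))/3$ and choose $k$ so that $p_t<\tau-2\delta$. Whenever $\theta_t<x$,
$$\theta_t-\theta_{t+1}\le\alpha_t\big(\mathbf 1\{R_{t+1}\le x\}-\tau\big)\le\alpha_t(-\xi_t-2\delta).$$
The same argument, applied to $-\theta_t$, $-x$, and $-\xi_t$, gives $\liminf_N\theta_N\ge x$. Letting $x\uparrow\theta^-_\tau$ proves the lower bound. ∎

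The proof uses neither finiteness nor boundedness of $\mathcal R$, and it needs Assumption 3.1 only for a dense set of levels $x$. Appendix A extends it to changing policies and periodic chains.

The lag $k$ also closes a gap in the original argument. There, the drift is defined through the conditional law of the next reward (Lemma B.1.9), but must belong to a set defined through the limiting law $F$ (Lemma B.1.8). For Markovian rewards, these two laws can differ at every time step.

### 4.2 The Average-Reward Estimate

Combining Theorem 4.2 with the standard error bound for midpoint quantiles (cf. Rowland et al. 2024) gives the following.

**Corollary 4.3.** *Under Assumptions 3.1 and 3.2, almost surely,*
$$\limsup_{t\to\infty}|\bar R_t-\bar r_\pi|\le\frac{\max\mathcal R-\min\mathcal R}{2m}.$$

*Proof.* By Theorem 4.2, it suffices to bound $|\frac1m\sum_i\vartheta_i-\bar r_\pi|$ for arbitrary $\tau_i$-quantiles $\vartheta_i$. The number of $i$ with $\vartheta_i\le x$ lies between $\#\{i:\tau_i<F(x)\}$ and $\#\{i:\tau_i\le F(x)\}$, and so is within $\frac12$ of $mF(x)$. Thus, the empirical CDF of the $\vartheta_i$ is everywhere within $\frac1{2m}$ of $F$. Integrating over $[\min\mathcal R,\max\mathcal R]$ bounds the difference of the means. ∎

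Hence, the average-reward is recovered if $t\to\infty$ is followed by $m\to\infty$.

### 4.3 The Value Function Estimates

A persistent error in $\bar R_t$ makes the value estimates drift. However, the following assumptions make all entries drift at the same speed. Let $B(n)\doteq\sum_{l\le n}\beta_l$ and $N(t,y)\doteq\min\{n:B(n)-B(t)\ge y\}$.

**Assumption 4.4 (Model).** For prediction, the chain induced by $\pi$ is unichain. For control, the MDP is communicating and $q^*$ is unique up to an additive constant.

In both cases, $q^*$ exists and is unique up to an additive constant (Puterman 1994, Chapters 8 and 9).

**Assumption 4.5 (Value Step Sizes).**

1. The $\beta_n>0$ are eventually nonincreasing, with $\sum_n\beta_n=\infty$ and $\sum_n\beta_n^2<\infty$.
2. For each $y\in(0,1)$, $\sup_n\beta_{\lfloor yn\rfloor}/\beta_n<\infty$ and $B(\lfloor yn\rfloor)/B(n)\to1$.
3. For all entries $j,j'$ and each $y>0$, almost surely, $\liminf_t\nu(t,j)/t>0$ and $\lim_tD_y(t,j)/D_y(t,j')$ exists, where
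$$D_y(t,j)\doteq\sum_{l=\nu(t,j)}^{\nu(N(t,y),j)}\beta_l.$$

These are the usual conditions for asynchronous updates (Borkar 1998; Yu, Wan, and Sutton 2024). Rojas and Lee assume all of them except eventual monotonicity.

**Theorem 4.6 (Convergence of the Value Estimates up to Constants).** *Let Assumptions 4.4 and 4.5 hold, and suppose that $\bar R_t$ converges almost surely to some finite, possibly random, limit. Then, almost surely, $\operatorname{sp}(Q_t-q^*)\to0$, and for all large $t$ every policy that is greedy with respect to $Q_t$ has average-reward $\bar r^*$.*

*The hypothesis on $\bar R_t$ holds under Assumptions 3.1 and 3.2 whenever $\sum_t\alpha_t^2<\infty$.*

Square-summability of $\alpha_t$ is also among Rojas and Lee's assumptions for the value estimates. Their timescale separation, $\beta_t/\alpha_t\to0$, is not needed. We prove Theorem 4.6 in Appendix B.

## 5 Counterexamples

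In this section, we show why the original claims about $\bar R_t$, $V_t$, and $Q_t$ need correcting. Both examples use
$$\alpha_t=\frac{\log(t+3)}{t+3},\qquad\beta_n=\frac1{n+1}.$$
Each sequence satisfies Assumption 3.2 and the first two parts of Assumption 4.5, and $\beta_t/\alpha_t\to0$. Every entry is visited with a positive limiting frequency, so $D_y(t,j)\to y$. Each example has a single state and satisfies Assumptions 3.1 and 4.4. All of Rojas and Lee's hypotheses are therefore met.

**Example 5.1 (Finitely Many Quantiles).** Fix any $m$. Take one state, one action, and independent Bernoulli rewards with mean $\bar r_\pi=\frac1{4m}$. Since $F(0)>\tau_m$, every $\tau_i$-quantile is $0$. By Theorem 4.2, $\bar R_t\to0\ne\bar r_\pi$. Moreover,
$$V_N-V_0=\sum_{t<N}\beta_{t+1}(R_{t+1}-\bar r_\pi)+\sum_{t<N}\beta_{t+1}(\bar r_\pi-\bar R_{t+1}).$$
The first sum is an $L^2$-bounded martingale, and so converges, while the second tends to $+\infty$. Thus, $V_N=Q_N\to+\infty$ almost surely. This contradicts Theorems 4.3, B.2.6, and B.2.13 of Rojas and Lee (2025).

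**Example 5.2 (Exploration).** Take one state and two actions, where action $a\in\{0,1\}$ yields reward $a$. Let $\pi$ be uniform and let $m$ be even. By Theorem 4.2, $\bar R_t\to\frac12$, which is exactly $\bar r_\pi$. Nevertheless, every update of action $1$ has a TD error of at least $1-\bar R_{t+1}$, so its value estimate tends to $+\infty$. Removing the quantile approximation error therefore does not repair the claim for control.

## 6 Discussion, Limitations, and Future Work

In this work, we proved the quantile convergence theorem for the D2 algorithms at full strength by comparing the update with its version at a fixed level. The argument needs no set-valued map, Lyapunov function, separate boundedness proof, or general stochastic approximation theorem.

The argument is one-dimensional, so it does not directly apply to bootstrapped quantile updates such as those of the D3 algorithms. In addition, Theorem 4.6 assumes eventually monotone value step sizes and a convergent $\bar R_t$. We have not shown that $\bar R_t$ converges when the agent acts $\varepsilon$-greedily with respect to the changing table $Q_t$. The original analysis does not address this feedback either, since it treats the limiting quantiles as independent of $Q_t$. Both the bootstrapped and the $\varepsilon$-greedy cases are natural directions for future work.

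## References

Akian, M.; Gaubert, S.; and Hochart, A. 2018. A game theory approach to the existence and uniqueness of nonlinear Perron-Frobenius eigenvectors. arXiv:1812.09871.

Benaïm, M. 1999. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Benaïm, M.; Hofbauer, J.; and Sorin, S. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44.

Blum, J. R. 1954. Approximation methods which converge with probability one. *Ann. Math. Statist.*, 25.

Borkar, V. S. 1998. Asynchronous stochastic approximations. *SIAM J. Control Optim.*, 36. Erratum in volume 38 (2000).

Borkar, V. S.; and Meyn, S. P. 2000. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38.

Chen, Z.; and Nanda, P. 2025. From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743.

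Cheng, Z.; Li, X.; Peng, Y.; and Zhang, Z. 2026. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313.

Cheng, Z.; and Zhang, Z. 2026. Online inference for quantile distributional reinforcement learning. arXiv:2608.12973.

Derman, C.; and Sacks, J. 1959. On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.*, 30.

Fort, G.; Moulines, E.; Schreck, A.; and Vihola, M. 2016. Convergence of Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

Kaya, E. C.; Pourghani, A.; Gupta, V.; and Hashemi, A. 2026. Quotient-categorical representations for Bellman-compatible average-reward distributional reinforcement learning. arXiv:2605.11289.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Robbins, H.; and Monro, S. 1951. A stochastic approximation method. *Ann. Math. Statist.*, 22.

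Rojas, J. S.; and Lee, C.-G. 2025. A differential perspective on distributional reinforcement learning. arXiv:2506.03333.

Rowland, M.; et al. 2024. An analysis of quantile temporal-difference learning. *J. Mach. Learn. Res.*, 25.

Yu, H.; Wan, Y.; and Sutton, R. S. 2024. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915.

# Technical Appendix

The proof of Theorem 4.2 does not depend on this appendix. Below, $P$ denotes the state transition matrix under $\pi$.

## A Extensions of Theorem 4.2

**Changing policies.** Suppose that the agent follows $\mathcal F_t$-measurable policies $\pi_t$ that converge almost surely to a fixed $\pi$ satisfying Assumption 3.1. Let $e_t\doteq\max_s\sum_a|\pi_t(a\mid s)-\pi(a\mid s)|$. Replacing the policy one step at a time shows that $p_t$ differs from its value under $\pi$ by at most
$$\mathbb E[e_{t+1-k}+\dots+e_t\mid\mathcal F_{t+1-k}].$$
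This tends to zero almost surely by Hunt's lemma, which states that $\mathbb E[Y_n\mid\mathcal F_n]\to0$ almost surely whenever uniformly bounded $Y_n$ tend to zero almost surely. The bounds on $p_t$ thus hold for all large $t$, which is all that the proof of Theorem 4.2 requires.

**Periodic chains.** A unichain assumption alone does not imply Assumption 3.1, and cannot replace it. Consider a deterministic cycle with rewards $0,0,1$, with $\tau=\frac12$ and step sizes $\frac1n,\frac1n,\frac3n$ on lap $n$. While the estimate stays below $1$, it gains at least $\frac1{2n}$ on lap $n$. It therefore cannot converge to the stationary median, $0$.

If $\alpha_t$ is eventually nonincreasing, however, Theorem 4.2 holds for every unichain policy, with $F$ the stationary reward CDF. The function $s\mapsto\mathbb P_s(R_1\le x)-F(x)$ has stationary mean zero, so it equals $f-Pf$ for some $f$. Hence,
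$$F(x)-\mathbf 1\{R_{t+1}\le x\}=\xi_t+f(S_{t+1})-f(S_t),$$
where the $\xi_t$ are bounded martingale differences. After rescaling, Lemma 4.1 applies with $k=1$. The series $\sum_t\alpha_t(f(S_{t+1})-f(S_t))$ converges by Dirichlet's test, so it adds only a vanishing term to (3).

## B Proof of Theorem 4.6

We first verify the hypothesis on $\bar R_t$. We then show that all entries are updated at the same rate and that the associated ODE contracts the span. Finally, we compare the iterates with the ODE.

**Lemma B.1 (Convergence to a Point).** *Under Assumptions 3.1 and 3.2, if $\sum_t\alpha_t^2<\infty$, then the iterates (1), and hence $\bar R_t$, converge almost surely.*

*Proof.* Fix a rational $x$. Let $\zeta_t\doteq F(x)-\mathbf 1\{R_{t+1}\le x\}$ and $f(s)\doteq F(x)-\mathbb P_s(R_1\le x)$. Assumption 3.1 says that $P^kf\to0$, and in finite dimensions such convergence is geometric. Therefore,
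$$U_t\doteq\sum_{k\ge0}\alpha_{t+k}(P^kf)(S_t)$$
is bounded in absolute value by a deterministic square-summable sequence. Since $\mathbb E[\alpha_t\zeta_t+U_{t+1}\mid\mathcal F_t]=U_t$, the process $U_N+\sum_{t<N}\alpha_t\zeta_t$ is an $L^2$-bounded martingale. Thus, $\sum_t\alpha_t\zeta_t$ converges almost surely.

If $\theta_t$ does not converge, then by Theorem 4.2 it crosses infinitely often some interval $[x,y]\subset(\theta^-_\tau,\theta^+_\tau)$ that has rational endpoints $x<y$ and contains no reward value. Here $F(x)=\tau$, so the increments inside this interval are exactly $\alpha_t\zeta_t$. As $\alpha_t\to0$, this contradicts the Cauchy criterion for $\sum_t\alpha_t\zeta_t$. ∎

Let $\mathcal J\doteq\mathcal S\times\mathcal A$ and $b_t(j)\doteq\beta_{\nu(t,j)}\mathbf 1\{(S_t,A_t)=j\}$. We call $\sum_{l<t}b_l(j)$ the *clock* of entry $j$. Under Assumption 4.5, every clock tends to infinity. The next lemma is essentially due to Borkar (1998).

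**Lemma B.2 (Equal Clocks).** *Under Assumption 4.5, the following holds almost surely. Over time intervals that start after $n$ and in which some clock advances by at most $2$, the advances of all clocks differ by $o(1)$, uniformly as $n\to\infty$.*

*Proof.* By Assumption 4.5, there is a $C$ with $\beta_{t+1}\le\sum_jb_t(j)\le C\beta_t$ for all large $t$. Fix a rational $y>0$, and cut time into blocks $(n_k,n_{k+1}]$, where $n_0=0$ and $n_{k+1}=N(n_k,y)$. In block $k$, clock $j$ advances by $D_y(n_k,j)+o(1)$. The sum of these advances over $j$ lies between $y-o(1)$ and $Cy+o(1)$. For every $j$,
$$\sum_{k<K}D_y(n_k,j)=B(\nu(n_K,j))+o(K)\sim Ky,$$
because $B(\nu(n_K,j))\sim B(n_K)\sim Ky$. The limiting ratios in Assumption 4.5 must therefore equal $1$.

Thus, in late blocks, all clocks advance by the same amount up to $o(1)$, and this amount lies in $[y/(2|\mathcal J|),2Cy]$. An interval as in the statement consists of a bounded number of full blocks and at most two partial ones. Its advances therefore differ by at most $4Cy+o(1)$. Now let $y\downarrow0$. ∎

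Next, let $g(s,a)\doteq\max_{a'}q^*(s,a')-q^*(s,a)$ denote the action gaps. For $\lambda\ge0$ and $x\in\mathbb R^{\mathcal J}$, define
$$H_\lambda x(s,a)\doteq\sum_{s',r}p(s',r\mid s,a)\max_{a'}\big(x(s',a')-\lambda g(s',a')\big).$$
Each $H_\lambda$ is monotone, commutes with adding constants, and fixes $0$. Moreover,
$$T(q^*+x)=q^*+\bar r^*+H_1x,\qquad H_\lambda(\lambda x)=\lambda H_1x.\tag{4}$$
The map $h(x)\doteq H_1x-x$ thus satisfies $h(0)=0$ and $\|h(x)-h(x')\|\le\operatorname{sp}(x-x')$. The next proof adapts the disjoint-dominion criterion of Akian, Gaubert, and Hochart (2018).

**Lemma B.3 (Span Contraction).** *Under Assumption 4.4, the span is nonincreasing along solutions of $\dot z=h(z)$. Moreover, for each $\varepsilon>0$, there is a $\rho<1$ such that every solution satisfies*
$$\operatorname{sp}(z(1))\le\max\{\varepsilon,\ \rho\operatorname{sp}(z(0))\}.$$

*Proof.* We first check that every fixed point $x$ of $H_\lambda$ is constant. For $\lambda>0$, this follows from (4) and the uniqueness of $q^*$. For prediction, $H_0=H_1$. For control with $\lambda=0$, the states that minimize $\max_ax(s,a)$ form a set that is closed under all actions. Since the MDP is communicating, this set is $\mathcal S$, and so $x=H_0x$ is constant.

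Euler steps for $\dot z=H_\lambda z-z$ are convex combinations of $z$ and $H_\lambda z$, so the flow preserves every cube $[c,c']^{\mathcal J}$. This proves the first claim.

For the second, we may assume that $\operatorname{sp}(z(0))\ge\varepsilon$. After translating and rescaling by (4), we have $\dot z=H_\lambda z-z$ with $\lambda\in[0,1/\varepsilon]$, $\min z(0)=0$, and $\max z(0)=1$. These data form a compact set, on which $z(1)$ depends continuously. It thus suffices to show that $\operatorname{sp}(z(1))<1$.

Suppose not. Since $-z\le\dot z\le1-z$, the sets of entries at which $z(t)$ equals $1$ and $0$ can only shrink with time. They therefore equal fixed nonempty sets, $U$ and $L$ respectively, throughout some open time interval. Let $v$ be the value of $z$ at a time in this interval. Then $H_\lambda v=v$ on $U\cup L$. Choose $\eta\in(0,1)$ with $\eta\le v\le1-\eta$ outside $U\cup L$, and consider the box
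$$K\doteq\{x\in[0,\eta]^{\mathcal J}:x=\eta\text{ on }U,\ x=0\text{ on }L\}.$$
Every $x\in K$ satisfies $v-1+\eta\le x\le v$. Applying $H_\lambda$ gives $H_\lambda x\ge\eta$ on $U$ and $H_\lambda x\le0$ on $L$. Since also $0\le H_\lambda x\le\eta$, the map $H_\lambda$ sends $K$ into itself. By Brouwer's theorem, it has a fixed point in $K$. This fixed point is not constant, a contradiction. ∎

**Proof of Theorem 4.6.** The last assertion is Lemma B.1. For the rest, let $x_t\doteq Q_t-q^*$. By (4), the update (2) reads
$$x_{t+1}(j)=x_t(j)+b_t(j)\big(h(x_t)(j)+c_t+w_t\big),$$
where $c_t\doteq\bar r^*-\bar R_{t+1}$ converges to some $c$, and
$$w_t\doteq R_{t+1}+\max_aQ_t(S_{t+1},a)-TQ_t(S_t,A_t).$$
The noise $w_t$ has mean zero given $(\mathcal F_t,A_t)$, and $|w_t|=O(1+\operatorname{sp}(x_t))$. Implied constants below may depend on the sample path.

*Windows.* Fix one reference clock. Let $t_0=0$, and let $t_{n+1}$ be the first time at which this clock has advanced by at least $1$ since $t_n$. For $t$ in the window $[t_n,t_{n+1}]$, let $\kappa_t$ denote its advance since $t_n$. Let $\sigma_n\doteq1+\operatorname{sp}(x_{t_n})$.

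By Lemma B.2, the sums of $\|b_t\|$ over windows are bounded. Each update multiplies $1+\operatorname{sp}(x_t)$ by at most $1+O(\|b_t\|)$, so $1+\operatorname{sp}(x_t)=O(\sigma_n)$ throughout window $n$.

*Noise.* Define $n(t)$ by $t_{n(t)}\le t<t_{n(t)+1}$, and note that $\sigma_{n(t)}$ is $\mathcal F_t$-measurable. The conditional variances of the martingale $\sum_tb_t(j)w_t/\sigma_{n(t)}$ sum to $O(\sum_l\beta_l^2)<\infty$, so it converges almost surely. Together with Lemma B.2 and $c_t\to c$, this gives, uniformly in window $n$,
$$x_t(j)=x_{t_n}(j)+\sum_{l=t_n}^{t-1}b_l(j)h(x_l)(j)+c\kappa_t+o(\sigma_n).\tag{5}$$

*Comparison.* Let $z$ solve $\dot z=h(z)$ with $z(0)=x_{t_n}$. By Lemma B.3, $h(z(\cdot))$ is bounded by $\sigma_n$ and is $2\sigma_n$-Lipschitz. By Lemma B.2, the advance of clock $j$ at time $l$ is within $o(1)$ of $\kappa_l$. Riemann approximation therefore gives
$$z(\kappa_t)(j)=x_{t_n}(j)+\sum_{l=t_n}^{t-1}b_l(j)h(z(\kappa_l))(j)+o(\sigma_n).\tag{6}$$
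Subtract (6) from (5) and take spans, which removes $c\kappa_t$. Then $d_t\doteq\operatorname{sp}(x_t-z(\kappa_t))$ satisfies
$$d_t\le o(\sigma_n)+2\sum_{l=t_n}^{t-1}\|b_l\|d_l.$$
The discrete Grönwall inequality yields $d_t=o(\sigma_n)$, uniformly in the window.

*Conclusion.* By Lemma B.3, for each $\varepsilon>0$,
$$\operatorname{sp}(x_{t_{n+1}})\le\max\{\varepsilon,\ \rho\operatorname{sp}(x_{t_n})\}+o\big(1+\operatorname{sp}(x_{t_n})\big).$$
Hence, $\operatorname{sp}(x_{t_n})$ is bounded, with upper limit at most $\varepsilon$, and so it tends to $0$. Within window $n$, we have $\operatorname{sp}(x_t)\le\operatorname{sp}(x_{t_n})+o(\sigma_n)$. Thus, $\operatorname{sp}(x_t)\to0$.

Finally, an action $a$ that is greedy for $Q_t$ at $s$ satisfies $g(s,a)\le\operatorname{sp}(x_t)$, so $g(s,a)=0$ once $t$ is large. With $v^*(s)\doteq\max_{a'}q^*(s,a')$, the expected reward of such an action is $\bar r^*+v^*(s)-\mathbb E[v^*(S')\mid s,a]$. These terms telescope along a trajectory, so any policy that uses only such actions has average-reward $\bar r^*$. ∎
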